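# WHICH STATIONARY TEXTURES CAN BE RESTORED FROM IMPULSE NOISE? LARGE-PATCH NEAREST NEIGHBORS VERSUS VARIATIONAL METHODS OF BOUNDED RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which textures, modeled as stationary ergodic fields with finitely many gray levels, are recovered from pure random-valued impulse noise by each kind of restoration method. We first consider one pass of the patch-based scheme of Delon and Desolneux, with a known noise ratio $p$, an unbounded search window, a tuned number of neighbors and a patch size tending to infinity. We find an explicit threshold $p^*>p$. If $p_0>p^*$, the error of the scheme is, on every texture, at most a constant times the Bayes error at ratio $p_0$. If $p_0<p^*$, no such bound holds. Correcting one histogram bin replaces $p^*$ by $p$. We then consider variational methods of bounded range, without auxiliary variables or post-processing. Convex energies reach a vanishing error exactly on superpositions of stripes. Discrete energies, made of a data term and a weighted regularizer, do so exactly on strict ground states. These two classes do not depend on $p$. They are strictly smaller than the class of zero-entropy textures, which the patch-based scheme restores at every ratio.

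**Key words.** restoration, impulse noise, texture, image patch, nearest neighbors, variational methods, Bayes error, entropy.

## 1. Introduction.

Random-valued impulse noise overwrites a proportion $p$ of the pixels of an image with uniform gray levels, without marking them. In flat regions the damage is easy to find and to repair. Textured regions are harder, because a legitimate pixel can differ from all its neighbors. They are also the regions where restoration methods disagree most.

Three families of methods are in common use. Local filters, such as the median or the trilateral filter [10], compute each value from a small window. Variational methods minimize a sum of local terms, either over discrete gray levels [11] or with a convex energy [17], often after an impulse detector has been applied [7]. Patch-based methods, which descend from the NL-means [3], collect similar patches and estimate their common content. For impulse noise, Delon and Desolneux [5] designed such a scheme, named PARIGI, from a weighted order-statistic distance and a maximum likelihood estimator. They observed a large gain on regular textures and little difference elsewhere. They closed their study with two questions: which images or textures are best restored by each kind of approach, and what are the theoretical bounds of impulse noise removal?

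The existing theory does not settle these questions. The rates proved for the NL-means in [1, 16] concern cartoon images and Gaussian noise. The consistency result of [3] assumes mixing and a fixed patch size. The bounds of [15] concern an estimator that knows the law of clean patches. In ergodic theory, the removal of independent noise from a zero-entropy signal goes back to Furstenberg [9]. In information theory, the discrete universal denoiser [19] attains the Bayes error asymptotically on stationary sources, and we do not improve on that error. It relies on exact repetitions of *noisy* contexts, which are exponentially rare even in a constant image. Its analysis applies neither to nearest neighbors, whose selection favors the noise of the reference patch, nor to energy minimization.

The goal of this paper is to answer the two questions of [5] for stationary ergodic textures and pure impulse noise. For one pass of PARIGI, with large patches and an unbounded search window, we determine the exact increase of the noise ratio that makes the scheme comparable to the Bayes estimator on all textures. With 256 gray levels, for instance, the scheme at 50% of noise is within a constant factor of the best possible method at 58%, and not at 57%. For the convex and discrete variational methods of bounded range defined below, we determine the textures on which the error can be made arbitrarily small. In particular, digitized stripes of generic orientation are restored by the patch-based scheme at every ratio, and by none of these variational methods at any ratio.

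Section 2 describes the model and the methods. Section 3 studies the distance between patches and the bias caused by selecting neighbors. The threshold for the patch-based scheme is proved in Section 4, and variational methods are treated in Section 5. Section 6 compares the resulting classes and discusses the limits of the analysis.

## 2. Textures and restoration methods.

### 2.1. Noise model.

Let $\mathcal A=\{0,\dots,M\}$, with $M\ge1$, and let $B=M+1$. A *texture* is a stationary ergodic random field $X:\mathbb Z^2\to\mathcal A$. A finite pattern *occurs* in $X$ if it has positive probability.

The damaged image $U$ is obtained by replacing each pixel, independently and with probability $p\in(0,1)$, by a uniform element of $\mathcal A$. With $q=1-p$, the level $a$ becomes $b$ with probability

$$K_q(b|a)=q\mathbf 1_{a=b}+\frac{1-q}{B}=\frac{1-q}{B}\,e^{\beta(q)\mathbf 1_{a=b}},\qquad \beta(q)=\log\Big(1+\frac{Bq}{1-q}\Big).\tag{2.1}$$

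Observe that $K_qK_{q'}=K_{qq'}$. The *Bayes error* is

$$e(X,p)=\inf_\Psi\mathbb P[\Psi(U)\ne X(0)].$$

By martingale convergence, we may restrict this infimum to functions of finitely many pixels.

Patches are defined on $\Omega_f=[-f,f]^2\cap\mathbb Z^2$, and $m=(2f+1)^2$. The patch of an image $v$ centered at $x$ is written $v_x$. We denote by $\mu$ the law of a clean patch. The entropy $h(X)$ is the limit of the Shannon entropy of $\mu$ divided by $m$.

For two patterns with the same support, $s$ counts the pixels where they agree and $d$ those where they differ. If $U$ is the noisy version of a fixed pattern $v^0$, then (2.1) gives, for any fixed pattern $v$,

$$\mathbb E\exp\Big(\frac{\beta(q)}2\big[s(v,U)-s(v^0,U)\big]\Big)=\xi^{\,d(v,v^0)},\qquad \xi=\sum_b\sqrt{K_q(b|0)K_q(b|1)}<1.\tag{2.2}$$

### 2.2. The patch-based scheme.

The distance of [5] is

$$D(P,Q)=\sum_{k=1}^m w_k\,|P-Q|^2_{(k)},\qquad w_k=\mathbb P[\mathrm{Bin}(m,q^2)\ge k],$$

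where the differences are sorted increasingly. Each noisy patch selects its $n$ nearest neighbors in a window of half-size $t$, with ties broken at random. Each pixel collects the values proposed for it by the neighbors of all the patches that contain it. We study one pass of this scheme, with the true value of $p$, and with the maximum likelihood estimator for pure impulse noise [5, Section 4.1.3]. This estimator returns the most frequent collected value.

Let $t\to\infty$ with $n/(2t+1)^2\to\nu\in(0,1]$. By the ergodic theorem, the normalized histogram collected at $x$ converges in probability to a limit $H_x$, which we now describe.

Let $\Pi$ be the joint law of a clean patch $Q^0$ and of its noisy version $Q$. Given a reference patch $P$, let $\phi_P(Q)$ equal $1$ when $D(P,Q)$ is below a threshold, $0$ above it, and a constant in $[0,1]$ at the threshold. These are chosen so that $\phi_P$ has mean $\nu$ under $\Pi$. The selected patches have law $\Pi_P=\phi_P\Pi/\nu$. If $h_{P,\delta}$ is the law of $Q(\delta)$ under $\Pi_P$, then

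$$H_x=\frac1m\sum_{\delta\in\Omega_f}h_{U_{x-\delta},\,\delta}.\tag{2.3}$$

We denote by $E_{f,\nu}(X,p)$ the probability that $X(0)$ is not the unique maximizer of $H_0$. The scheme *restores* $X$ at ratio $p$ if $\inf_\nu E_{f,\nu}(X,p)\to0$ as $f\to\infty$.

We also introduce a *corrected scheme*, in which the bin $H_x(U(x))$ is multiplied by $e^{-\theta}$ before the maximum is taken. Its error is written $E^\theta_{f,\nu}(X,p)$.

### 2.3. Variational methods.

Here the image is restricted to an $N\times N$ square with periodic boundary conditions. An *energy of range $r$* has the form

$$\mathcal E(v)=\sum_x\psi(v_x,U_x),\tag{2.4}$$

with patches of half-size $r\ge1$. Its error is the mean absolute error of its worst minimizer:

$$\operatorname{Err}(\psi)=\limsup_{N\to\infty}\ \mathbb E\max_{v\in\operatorname{argmin}\mathcal E}\frac1{N^2}\sum_x|v(x)-X(x)|.$$

We consider two cases.

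- In a *convex energy*, $v$ takes its values in $[0,M]$, and $\psi$ is continuous and convex in its first argument. The dependence on $U_x$ is arbitrary, which allows for local impulse detectors and adaptive weights. Convex methods *restore* $X$ if, for some $r$, the infimum of $\operatorname{Err}(\psi)$ over all convex energies of range $r$ is zero.
- In a *discrete method*, $v$ takes its values in $\mathcal A$ and $\psi_\lambda(w,u)=\ell(w(0),u(0))+\lambda\varphi(w)$. The regularizer $\varphi$ is any real function of a patch, and $\ell(b,b)=0<\ell(a,b)$ for $a\neq b$. The method *restores* $X$ if $\inf_{\lambda>0}\operatorname{Err}(\psi_\lambda)=0$.

In both cases the energy may be designed with full knowledge of $p$ and of the law of $X$.

## 3. Selection of similar patches.

### 3.1. The weighted distance on large patches.

Two noisy replicas agree on a proportion $q^2+(1-q^2)/B$ of their pixels on average. This exceeds $q^2$, beyond which the weights $w_k$ decay geometrically. In this range, $D$ essentially ranks patches by their number of agreements.

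**Lemma 3.1.** *For every $c>0$ there is a constant $C$ such that, for $m$ large enough, the conditions $s(P,Q)\ge(q^2+c)m$ and $D(P,Q')\le D(P,Q)$ imply $s(P,Q')\ge s(P,Q)-C\log m$.*

*Proof.* Set $w_{m+1}=0$. Nonzero differences lie between $1$ and $M$, so

$$w_{s(P,Q)+1}\le D(P,Q)\le mM^2\,w_{s(P,Q)+1}.$$

The ratio of two successive binomial probabilities is $(m-j)q^2/((j+1)(1-q^2))$. For $j\ge(q^2+c/2)m$ it is at most a constant $c'<1$. Hence $w_{k+1}\le c'w_k$ for $k\ge(q^2+c/2)m$. For $C$ large, losing more than $C\log m$ agreements therefore gives $w_{s(P,Q')+1}>mM^2w_{s(P,Q)+1}$, and so $D(P,Q')>D(P,Q)$. ∎

### 3.2. Selection bias.

Selected patches tend to copy the noise of the reference patch. We describe this effect by an exponential tilt. For $\theta\ge0$ and a reference level $b$, let

$$T_b(c|a)=\frac{K_q(c|a)\,e^{\theta\mathbf 1_{c=b}}}{z\,e^{\gamma\mathbf 1_{a=b}}},\qquad z=1+(e^\theta-1)\frac pB,\qquad ze^\gamma=1+(e^\theta-1)\Big(q+\frac pB\Big).$$

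This is a probability distribution in $c$. The function $\gamma=\gamma(\theta)$ increases continuously from $0$ to $\beta(q)$. Since $K_qK_q=K_{q^2}$, we have

$$\gamma(\beta(q))=\beta(q^2).\tag{3.1}$$

Taking products over the pixels of a patch, we obtain

$$\log\frac{T_P(Q|Q^0)}{K_q(Q|Q^0)}=\theta\,s(P,Q)-\gamma\,s(P,Q^0)-m\log z.\tag{3.2}$$

Notice that $T_b(c|a)$ is proportional to $\exp(\beta(q)\mathbf 1_{c=a}+\theta\mathbf 1_{c=b})$. If $\theta<\beta(q)$, its unique mode is the clean level $a$. If $\theta>\beta(q)$, it is the noisy level $b$. By (3.1), the values of $\gamma$ that the uncorrected scheme can use are thus those below $\beta(q^2)$.

## 4. Performance of the patch-based approach.

### 4.1. The threshold.

The function $q\mapsto q\beta(q)$ is increasing, so we can define $p^*=1-q^*$ by

$$q^*\beta(q^*)=q\,\beta(q^2).\tag{4.1}$$

**Theorem 4.1.** *Let $p,p_0\in(0,1)$. The constants $C$, $c$ and $\theta$ below depend only on $p$, $p_0$ and $M$.*

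*(i) If $p_0>p^*$, there is a constant $C$ such that every texture satisfies*

$$\limsup_{f\to\infty}\ \inf_\nu E_{f,\nu}(X,p)\le C\,e(X,p_0).$$

*(ii) If $p_0<p^*$, there are a constant $c>0$ and textures with $e(X,p_0)$ arbitrarily small such that*

$$\liminf_{f\to\infty}\ \inf_\nu E_{f,\nu}(X,p)\ge c.$$

*(iii) If $p_0>p$, there are constants $\theta$ and $C$ such that the inequality in (i) holds, on every texture, for the corrected error $E^\theta_{f,\nu}$.*

No mixing or regularity is assumed. It follows from (4.1) that $p<p^*<1-(1-p)^2$, and that $p^*\to p$ as $M\to\infty$. Table 4.1 gives some values.

| $p$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 |
|---|---|---|---|---|---|---|---|---|
| $p^*$ | 0.142 | 0.258 | 0.367 | 0.472 | 0.575 | 0.676 | 0.773 | 0.867 |

*Table 4.1. Rounded values of the threshold for $M=255$.*

One consequence is that, among textures to be restored at all noise ratios, no method covers a larger class than the patch-based scheme. The equivalence of the last two properties below is essentially classical [9].

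**Corollary 4.2.** *For a texture $X$, the following are equivalent: (a) the scheme of Section 2.2 restores $X$ at every ratio; (b) $e(X,p)=0$ for every $p$; (c) $h(X)=0$.*

*Proof.* The scheme is an estimator, so (a) implies (b). The converse follows from Theorem 4.1(i).

A noisy pixel carries at most $q\log B$ nats about the clean image. Under (b), Fano's inequality thus gives $h(X)\le q\log B$ for every $q>0$, which is (c).

Under (c), some set of $e^{o(m)}$ patches has probability tending to one. Choose in this set the patch that agrees most with the observation. By (2.2) and a union bound, its distance to the true patch is $o(m)$ in probability. Stationarity gives (b). ∎

### 4.2. Proof of the upper bounds.

Let $q_0=1-p_0$, so that $q_0<q$ in both (i) and (iii). Choose $\eta>0$ small enough that $\alpha=(q_0+\eta)/q$ satisfies $\alpha<1$ and $\eta\le(1-\alpha)/B$. Set

$$\gamma=\alpha\beta(q_0),\qquad \kappa=\eta\beta(q_0).$$

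Since $\gamma<\beta(q)$, we have $\gamma=\gamma(\theta)$ for some $\theta>0$. In case (i), $q_0\beta(q_0)<q\beta(q^2)$, and we take $\eta$ small enough that $\gamma<\beta(q^2)$. Then $\theta<\beta(q)$ by (3.1).

Let $P^0$ be a clean patch. Let $P$ and $\tilde P$ be its noisy versions at ratios $p$ and $p_0$, and let

$$\iota(P^0,\tilde P)=\frac1m\log\frac{K_{q_0}(\tilde P|P^0)}{\sum_{Q^0}\mu(Q^0)K_{q_0}(\tilde P|Q^0)}.$$

The Shannon–McMillan theorem [8] states that, for an ergodic field with finitely many values, $m^{-1}$ times the log-probability of the observed patch converges in $L^1$ to a constant. The noisy field is ergodic, and the law of large numbers applies to the numerator. Thus $\iota$ converges in $L^1$ to a constant $I$.

**Lemma 4.3.** *Let $\varepsilon>e(X,p_0)$. With probability tending to one as $f\to\infty$,*

$$\mu\{Q^0:\ d(P^0,Q^0)\le2\varepsilon m\}\ge\tfrac12\,e^{-m(I+\varepsilon)},\tag{4.2}$$

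$$\sum_{Q^0}\mu(Q^0)\exp\Big(\gamma\big[s(P,Q^0)-s(P,P^0)\big]+\kappa\,d(P^0,Q^0)\Big)\le e^{-m(I-\varepsilon)}.\tag{4.3}$$

*Proof.* Take an estimator with a finite window and an error smaller than $\varepsilon$ at ratio $p_0$. Apply it at each pixel of $\tilde P$ where the window fits, fill in the border with zeros, and call the result $\Psi(\tilde P)$. Say that $(P^0,\tilde P)$ is typical if $d(P^0,\Psi(\tilde P))\le\varepsilon m$ and $\iota(P^0,\tilde P)\le I+\varepsilon$. By the ergodic theorem, this has probability tending to one.

Hence, with probability tending to one, the pair is typical and the set of patches $Q^0$ typical with $\tilde P$ has posterior probability at least $1/2$. The posterior probability of $Q^0$ is $\mu(Q^0)e^{m\iota(Q^0,\tilde P)}$, and all these patches lie within distance $2\varepsilon m$ of $P^0$. This proves (4.2).

For (4.3), draw the pixels of $\tilde P$ independently given $(P^0,P)$, with

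$$\mathbb P[\tilde P(\delta)=b\mid P^0,P]=\alpha\mathbf 1_{b=P(\delta)}-\eta\mathbf 1_{b=P^0(\delta)}+\frac{1-\alpha+\eta}{B}.$$

These numbers are nonnegative and sum to one. Since $\alpha q-\eta=q_0$, the law of $\tilde P$ given $P^0$ is indeed $K_{q_0}$. By (2.1),

$$-m\,\iota=\log\sum_{Q^0}\mu(Q^0)\exp\Big(\beta(q_0)\big[s(\tilde P,Q^0)-s(\tilde P,P^0)\big]\Big).$$

The right-hand side is a convex function of the exponents, and their conditional expectations given $(P^0,P)$ are exactly the exponents in (4.3). By Jensen's inequality, the logarithm of the sum in (4.3) is at most $-m\,\mathbb E[\iota\mid P^0,P]$. This conditional expectation tends to $I$ in $L^1$. ∎

*Proof of Theorem 4.1(i) and (iii).* If $e(X,p_0)\ge(1-q^2)/(8B)$, the bound is trivial for $C$ large. Otherwise, fix $\varepsilon$ with $e(X,p_0)<\varepsilon<(1-q^2)/(8B)$. Set

$$\bar s=q+\frac pB,\qquad \rho=\sum_bK_q(b|a)\,T_b(b|a),\qquad k=\theta\rho-\gamma\bar s-\log z.$$

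The number $\rho$ does not depend on $a$, and $\rho\ge\sum_bK_q(b|a)^2=q^2+(1-q^2)/B$. Fix a pair $(P^0,P)$ that satisfies (4.2), (4.3) and

$$|s(P,P^0)-\bar sm|\le\varepsilon m,\qquad\Big|\sum_\delta T_{P(\delta)}\big(P(\delta)\,|\,P^0(\delta)\big)-\rho m\Big|\le\varepsilon m.$$

Such pairs have probability tending to one.

*Step 1: choice of $\nu$.* Let $d(P^0,Q^0)\le2\varepsilon m$. Under the product law $T_P(\cdot|Q^0)$, we have $|s(P,Q)-\rho m|\le4\varepsilon m$ with probability at least $1/2$, for $m$ large. On this event, (3.2) is at most $m[k+(3\gamma+4\theta)\varepsilon]$. Summing over $Q^0$ with (4.2), we get

$$\Pi\big[s(P,Q)\ge(\rho-4\varepsilon)m\big]\ \ge\ \nu:=\tfrac14\exp\big(-m[I+k+(1+3\gamma+4\theta)\varepsilon]\big).$$

This value of $\nu$ does not depend on $P$. The set on the left has mass at least $\nu$, so every selected patch is at least as close to $P$ as its farthest element. Since $\rho-4\varepsilon\ge q^2+(1-q^2)/(2B)$, Lemma 3.1 shows that every selected patch satisfies

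$$s(P,Q)\ge(\rho-5\varepsilon)m.\tag{4.4}$$

*Step 2: entropy balance.* Write $\mathbb E_P$ for the expectation under $\Pi_P$, and $\mu_P$ for the law of $Q^0$ under $\Pi_P$. With $\mathrm{KL}$ the Kullback–Leibler divergence, let

$$\bar d=\mathbb E_P\,d(P^0,Q^0),\qquad \mathcal K=\mathbb E_P\,\mathrm{KL}\big(\Pi_P(\cdot|Q^0)\,\|\,T_P(\cdot|Q^0)\big).$$

The density of $\Pi_P$ with respect to $\Pi$ is at most $1/\nu$. By the chain rule and (3.2),

$$\log\frac1\nu\ge\mathrm{KL}(\mu_P\|\mu)+\mathcal K+\theta\,\mathbb E_Ps(P,Q)-\gamma\,\mathbb E_Ps(P,Q^0)-m\log z.$$

For any function $g$, we have $\mathrm{KL}(\mu_P\|\mu)\ge\int g\,d\mu_P-\log\int e^gd\mu$. With (4.3), this gives

$$\mathrm{KL}(\mu_P\|\mu)\ge\gamma\big[\mathbb E_Ps(P,Q^0)-s(P,P^0)\big]+\kappa\bar d+m(I-\varepsilon).$$

We combine these inequalities with (4.4). The terms $I$ and $k$ cancel, leaving

$$\kappa\bar d+\mathcal K\le(2+4\gamma+9\theta)\,\varepsilon m+\log4.\tag{4.5}$$

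*Step 3: the histograms.* Let $\|\cdot\|$ be the total variation distance. The divergence from a product law is at least the sum of the divergences of the marginals. Pinsker's inequality and the triangle inequality therefore give

$$\sum_\delta\big\|h_{P,\delta}-T_{P(\delta)}(\cdot|P^0(\delta))\big\|^2\le\mathcal K+2\bar d.$$

By (2.3), convexity, stationarity and (4.5),

$$\mathbb E\,\big\|H_0-T_{U(0)}(\cdot|X(0))\big\|^2\le C\varepsilon+o(1).$$

In case (i), the distribution $T_{U(0)}(\cdot|X(0))$ has its unique maximum at $X(0)$, with a margin depending only on $p$, $\theta$ and $M$. In case (iii), the same holds once the bin $U(0)$ has been multiplied by $e^{-\theta}$. Markov's inequality bounds the error by $C\varepsilon+o(1)$. We conclude by letting $\varepsilon$ decrease to $e(X,p_0)$. ∎

### 4.3. Proof of sharpness.

The textures below mix flat blocks with faint patterns taken from a large dictionary. The Bayes estimator recognizes the patterns, whereas the nearest neighbors are either flat there or copy the noise. The size of the dictionary is dictated by Verdú's capacity per unit cost [18], which here equals $q_0\beta(q_0)$. Step 3 is a Gibbs conditioning argument of the kind used in approximate pattern matching [6].

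*Proof of Theorem 4.1(ii).* Now $q_0\beta(q_0)>q\beta(q^2)$. By (3.1), we can choose $\theta_1>\beta(q)$, $q_1>q$ and $R$ such that

$$q_1\gamma_1<R<q_0\beta(q_0),\qquad\text{where }\gamma_1=\gamma(\theta_1).$$

Set $\eta=pq/(48B)$ and $c_0=(1-q^2)/(4B)$. For an input equal to $1$ with probability $\varepsilon$ and to $0$ otherwise, the mutual information across $K_{q_0}$ is $\varepsilon q_0\beta(q_0)-O(\varepsilon^2)$. Fix a rational $\varepsilon>0$ so small that this information exceeds $R\varepsilon$, and that

$$3\varepsilon\le c_0,\qquad 2e^{\gamma_1}(4\varepsilon)^\eta\le\tfrac12.$$

*Step 1: the texture.* Let $L$ be large, with $w=\varepsilon L^2$ an integer, and let $J=\lceil e^{Rw}\rceil$. Draw $W_1,\dots,W_J$ independently and uniformly among the binary $L\times L$ patterns with exactly $w$ ones. Tile the plane with $L\times L$ blocks, using a uniform random offset. Independently in each block, put zeros with probability $1/2$, and otherwise a uniformly chosen $W_i$. For each dictionary, this defines a texture $X$.

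Knowing the offset does not change the Bayes error. Indeed, given the offset, the noisy field is ergodic under the translations of $L\mathbb Z^2$. Its conditional law can thus be read from one realization, and it determines the conditional law of $X$ because $K_{q_0}$ is invertible.

Flat blocks are recognized by counting ones. For the other blocks, we use the random coding theorem for words of constant composition [4]: at a rate below the mutual information, the decoding error averaged over dictionaries tends to zero. Hence the average of $e(X,p_0)$ tends to zero as $L\to\infty$.

Now place $W_i$ on an arbitrary $L\times L$ square $\Gamma$. Let $o_i$ be the number of pixels where $W_i=X=1$, and let

$$\sigma_i=\sum_{x\in\Gamma:\,W_i(x)=1}\big(\mathbf 1_{U(x)=1}-\mathbf 1_{U(x)=0}\big),$$

where $U$ is damaged at ratio $p$. Call $\Gamma$ *good* if

$$\frac1J\sum_{i:\,o_i\ge\eta w}e^{\gamma_1\max(\sigma_i,0)}\le\eta.\tag{4.6}$$

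On average over dictionaries, the probability that $\Gamma$ is bad is exponentially small in $w$. To see this, split the indices into two groups.

- At most four indices are used by the blocks meeting $\Gamma$. By Hoeffding's inequality, they satisfy $\sigma_i\le q_1w$ except with exponentially small probability. They then contribute at most $4e^{(q_1\gamma_1-R)w}$.
- Every other $W_i$ is independent of the restriction of $X$ to $\Gamma$, which has at most $4w$ ones. So $\mathbb P[o_i\ge\eta w]\le2^w(4\varepsilon)^{\eta w}$. Since $\sigma_i\le w$, the expected contribution of these indices is at most $2^{-w}$.

We can therefore fix $L$ and a dictionary such that $e(X,p_0)$ is as small as we wish and $L^2\,\mathbb P[\Gamma\text{ is bad}]\le\eta/2$.

From now on, $f\to\infty$. For a reference pair $(P^0,P)$, let

$$S=\{\delta:\ P^0(\delta)=1,\ P(\delta)=0\},\qquad G(Q)=\sum_{\delta\in S}\big(\mathbf 1_{Q(\delta)=0}-\mathbf 1_{Q(\delta)=1}\big).$$

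With probability tending to one, $|S|=m\varepsilon p/(2B)+o(m)$, $s(P,P^0)=(q+p/B)m+o(m)$, and the patch contains at most $\eta m/L^2$ bad squares, all positions included. Fix such a pair.

*Step 2: tilted laws.* Fix the offset of the candidate patch. Let $\tilde\Pi_\theta$ be the law $\Pi$ conditioned on this offset and reweighted by $e^{\theta s(P,Q)}$. Under $\tilde\Pi_\theta$ the blocks are independent, the law of $Q^0$ is reweighted by $e^{\gamma s(P,Q^0)}$, and $Q$ has conditional law $T_P(\cdot|Q^0)$. We claim that

$$\tilde{\mathbb E}_\theta\,G\ge c_1|S|\qquad\text{for all }\theta\ge0,\tag{4.7}$$

with $c_1\in(0,1/2]$ independent of $L$.

A pixel of $S$ where $Q^0=0$ contributes at least $q$ to the conditional mean of $G$. A pixel where $Q^0=1$ contributes

$$\frac{e^\theta-e^{\beta(q)}}{e^\theta+e^{\beta(q)}+B-2}.$$

For $\theta\ge\theta_1$ this is bounded below by a positive constant, and (4.7) follows.

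For $\theta\le\theta_1$, comparison with the flat pattern shows that a complete block equals $W_i$ with probability at most $e^{\gamma\sigma_i}/J$. By (4.6), a good block contains on average at most $2\eta w$ pixels where $Q^0=P^0=1$. The whole patch contains on average at most $3\eta\varepsilon m+o(m)$ such pixels. Therefore

$$\tilde{\mathbb E}_\theta\,G\ge q|S|-6\eta\varepsilon m-o(m)\ge\frac q2|S|,$$

which completes the proof of (4.7).

*Step 3: selected patches.* Let $\nu$ be arbitrary, and let $s_0$ be the smallest value of $s(P,Q)$ among the patches with $\phi_P(Q)>0$. If $s_0\ge m-|S|/4$, then $G\ge|S|/2$ on all of them.

Assume that $s_0<m-|S|/4$. Lemma 3.1 shows that

$$\phi_P(Q)=1\quad\text{whenever}\quad s(P,Q)>\max\big(s_0,(q^2+c_0)m\big)+C\log m.$$

Every occurring patch $Q^0$ satisfies $d(P^0,Q^0)\le2\varepsilon m+o(m)$. So the mean of $s(P,Q)$ under $K_q(\cdot|Q^0)$, which is $q\,s(P,Q^0)+pm/B$, is at least $(q^2+3c_0)m$. Tilting only increases this mean.

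For each offset, take the smallest $\theta\ge0$ such that $\tilde{\mathbb E}_\theta\,s(P,Q)\ge s_0+m^{2/3}$. This $\theta$ stays bounded, because $T_b(b|a)\to1$ as $\theta\to\infty$. Under $\tilde\Pi_\theta$, the variance of $s(P,Q)$ is $O(m)$. With probability at least $1/2$, it therefore lies within $m^{2/3}/2$ of its mean, and then $\phi_P(Q)=1$. Consequently, the law $\Pi_P$ conditioned on the offset has density

$$\frac{\phi_P\,e^{-\theta s(P,Q)}}{\tilde{\mathbb E}_\theta\big[\phi_P\,e^{-\theta s(P,Q)}\big]}\le2e^{2\theta m^{2/3}}=e^{o(m)}$$

with respect to $\tilde\Pi_\theta$. Under $\tilde\Pi_\theta$, the variable $G$ is a sum of independent bounded block variables, so deviations of order $m$ have probability exponentially small in $m$. With (4.7), we obtain in all cases $\mathbb E_PG\ge c_1|S|-o(m)$, uniformly in $\nu$.

Finally, by (2.3) and stationarity,

$$E_{f,\nu}(X,p)\ge\mathbb E\big[(H_0(0)-H_0(1))\,\mathbf 1_{X(0)=1,\,U(0)=0}\big]=\frac1m\,\mathbb E\,[\mathbb E_PG]\ge\frac{c_1\varepsilon p}{2B}-o(1).$$

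The constant on the right does not depend on $L$. ∎

## 5. Performance of variational approaches.

### 5.1. Convex energies.

For $\tau\in\mathbb Z^2$, let $\Delta_\tau v=v(\cdot+\tau)-v$. We call $X$ a *superposition of stripes* if $\Delta_{\tau_1}\cdots\Delta_{\tau_k}X=0$ almost surely, for some nonzero vectors $\tau_1,\dots,\tau_k$.

We use the following theorem of Kari and Szabados [12]. Suppose that an integer image with finitely many values is annihilated by convolution with a nonzero, finitely supported complex kernel. Then it is annihilated by some product $\Delta_{\tau_1}\cdots\Delta_{\tau_k}$ with nonzero $\tau_i$. It is also a finite sum of integer images, possibly unbounded, each invariant under a nonzero translation. This last fact explains our terminology.

**Theorem 5.1.** *Let $p\in(0,1)$. Convex methods, in the sense of Section 2.3, restore a texture at ratio $p$ if and only if it is a superposition of stripes.*

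On any other texture, and however small $p$ is, each range $r$ thus has an error floor common to all convex energies and all detectors of that range. The proof perturbs the minimizer with an exponentially decaying weight. A related device is used in [13] to build pseudo-codewords for parity-check codes.

*Proof. Sufficiency.* Let $A=\Delta_{\tau_1}\cdots\Delta_{\tau_k}$ annihilate $X$, and let $\tilde U=(U-pM/2)/q$. Given $X$, the values of $Z=\tilde U-X$ are independent, centered and bounded. Let $v$ minimize $\|v-\tilde U\|_2^2+\lambda\|Av\|_2^2$, and set $y=v-X$ and $A_\lambda=\mathrm{Id}+\frac\lambda2A^*A$. On the periodic square, $\|AX\|_2^2=O(N)$. Comparing the energies of $v$ and $X$ gives

$$\langle y,A_\lambda y\rangle\le2\langle Z,y\rangle+O(\lambda N),\qquad\text{hence}\qquad\|y\|_2^2\le4\langle Z,A_\lambda^{-1}Z\rangle+O(\lambda N).$$

The limiting mean squared error is therefore at most $C\int(1+\lambda|\hat A|^2/2)^{-1}$, where $\hat A$ is the transfer function of $A$. This tends to zero as $\lambda\to\infty$, because $\hat A\neq0$ almost everywhere.

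*Necessity.* Assume that $X$ is not a superposition of stripes, and fix $r$. If the occurring patches of half-size $r$ lay in an affine hyperplane, some nonzero kernel would map $X$ to a constant, and a further difference would annihilate it. This is excluded by the theorem of Kari and Szabados, since ergodicity allows a deterministic choice of the $\tau_i$.

Let $c=\mathbb EX(0)$, and let $\mathbf c$ be the corresponding constant patch. It is a convex combination of all occurring patches with positive weights, so it is interior to their convex hull. Choose $\rho>0$ such that this hull contains the sup-norm ball of radius $2\rho$ around $\mathbf c$. Let $\pi$ be the smallest probability of an occurring patch, and let $b=B^{-(4r+1)^2}$.

*Step 1: normalization.* Take any convex energy of range $r$. For each data patch $u$, let $g_u$ be a subgradient of $\psi(\cdot,u)$ at $\mathbf c$, and set

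$$\tilde\psi(w,u)=\psi(w,u)-\psi(\mathbf c,u)-\langle g_u,w-\mathbf c\rangle\ \ge0.$$

Up to a term independent of $v$, the energy is

$$\sum_x\big[\tilde\psi(v_x,U_x)+F(x)(v(x)-c)\big],\qquad F(x)=\sum_{\delta\in\Omega_r}g_{U_{x-\delta}}(\delta).$$

The value $F(x)$ depends only on the data in $x+\Omega_{2r}$. Let $\Phi$ be the maximum of $|F|$ over all data. If $\Phi=0$, the constant image $c$ is a minimizer, and its error is $\mathbb E|X(0)-c|>0$. We now assume that $\Phi>0$.

Let $\omega$ be the maximum of $\tilde\psi(w,u)$ over all $u$ and all $w$ with $\|w-\mathbf c\|_\infty\le\rho$, attained for $u=u^*$. Then *some occurring patch $w^*$ satisfies $\tilde\psi(\cdot,u^*)\ge\omega$ on its whole $\rho$-neighborhood.* Otherwise, we could move each occurring patch by at most $\rho$ to a point where $\tilde\psi(\cdot,u^*)<\omega$. Comparing support functions shows that the convex hull of these points contains the ball of radius $\rho$ around $\mathbf c$. By convexity, this contradicts the definition of $\omega$.

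*Step 2: perturbation.* Set $\tau=b\pi\rho/8$, and choose $\eta>0$ with $M(e^{\eta r}-1)\le\tau$. Let $V$ be a minimizer and $x_0$ a pixel. With $|\cdot|$ the periodic sup distance, define

$$\chi(x)=e^{-\eta|x-x_0|},\qquad W=c-\tau\operatorname{sign}F,\qquad V'=V+\chi\,(W-V).$$

Each patch of $V'$ can be written $V'_x=(1-\chi(x))V_x+\chi(x)w'$, with $\|w'-\mathbf c\|_\infty\le2\tau\le\rho$. Convexity gives $\tilde\psi(w',U_x)\le2\tau\omega/\rho$. Since $\mathcal E(V)\le\mathcal E(V')$, we obtain

$$\sum_x\chi(x)\Big[\tilde\psi(V_x,U_x)+F(x)(V(x)-c)+\tau|F(x)|\Big]\le\frac{2\tau\omega}{\rho}\sum_x\chi(x)=\frac{b\pi\omega}{4}\sum_x\chi(x).\tag{5.1}$$

*Step 3: a square of pure noise.* Choose $L$ such that, for all large $N$, the pixels outside $x_0+\Omega_L$ carry at most a proportion $\tau b/(8M)\le1/2$ of $\sum\chi$. Let $\Gamma=x_0+\Omega_{L+2r}$, and assume that $\Gamma$ does not cross the border of the image. Condition on the event that every pixel of $\Gamma$ has been replaced by an impulse. The data in $\Gamma$ are then uniform and independent of $X$. Let $\zeta$ be the conditional expectation of $\sum_{x\in\Gamma}|V(x)-X(x)|$.

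For $x\in x_0+\Omega_L$, we have the following bounds on conditional expectations:

$$\mathbb E\,\tilde\psi(V_x,U_x)\ge\omega\Big(b\pi-\frac\zeta\rho\Big),\qquad\mathbb E\big[F(x)(V(x)-c)\big]\ge-\Phi\zeta,\qquad\mathbb E|F(x)|\ge b\Phi.$$

The first comes from the event $\{X_x=w^*,\,U_x=u^*\}$ and Markov's inequality. The second uses $\mathbb E[F(x)(X(x)-c)]=0$. For the other pixels, the bracket in (5.1) is at least $-M\Phi$.

If $\zeta\le\tau b/2$, the weighted mean of the expected brackets is therefore at least

$$\frac12\Big(\frac{b\pi\omega}2+\frac{\tau b\Phi}2\Big)-\frac{\tau b\Phi}8>\frac{b\pi\omega}4,$$

which contradicts (5.1). Hence $\zeta>\tau b/2$. Removing the conditioning and averaging over $x_0$ gives

$$\operatorname{Err}(\psi)\ge\frac{\tau b\,p^{|\Gamma|}}{2|\Gamma|}.$$

This bound does not depend on $\psi$. ∎

### 5.2. Discrete energies.

We call $X$ a *strict ground state* of a regularizer $\varphi$ if, almost surely, every change of a finite nonempty set of pixels strictly increases $\sum_x\varphi(X_x)$. Such a change affects only finitely many terms of the sum.

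**Theorem 5.2.** *Let $p\in(0,1)$. A texture is restored at ratio $p$ by some discrete method if and only if it is a strict ground state of some regularizer of finite range.*

In particular, a texture restored by a discrete method at one positive ratio is restored at every ratio below one, possibly with a regularizer of larger range. The proof is a Peierls-type count. It uses the fact that a thin grid of pixels determines all the others, as in the bounds of [2] for local codes.

*Proof. Necessity.* Call *frame* of a square its $2r$ outer layers, where $r$ is the range of the regularizer. Suppose that $X$ is not a strict ground state of $\varphi$. Then there are an occurring pattern $w$ on a square $\Gamma$ and a pattern $w'\ne w$ with the same frame and no larger regularization cost. On any translate of $\Gamma$ where $X=w$ and $U=w'$, a minimizer cannot equal $X$. So, for all $\lambda$,

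$$\operatorname{Err}(\psi_\lambda)\ge\frac{1}{|\Gamma|}\,\mathbb P\big[X|_\Gamma=w,\ U|_\Gamma=w'\big]>0.$$

*Sufficiency.* Let $X$ be a strict ground state of $\varphi_0$, of range $r$. We use two consequences.

(a) Two occurring patterns on a square with the same frame are equal. Otherwise, each would cost strictly more than the other.

(b) Every stationary field $V$ satisfies $\mathbb E\varphi_0(V_0)\ge\mathbb E\varphi_0(X_0)$. This follows by pasting a large square of $V$ into $X$.

Let $R>2r$ be an integer to be chosen. Take $\ell(a,b)=\mathbf 1_{a\ne b}$, and let $\varphi$ be $\varphi_0$ plus the indicator that the patch of half-size $R$ does not occur in $X$.

*Step 1: limiting minimizer.* Let $V$ be a worst minimizer, and shift $(X,U,V)$ uniformly at random. Take subsequential weak limits, first as $N\to\infty$ along a sequence realizing $\operatorname{Err}(\psi_\lambda)$, then as $\lambda\to\infty$. We obtain a stationary triple $(X,U,V)$. It suffices to prove that $\varepsilon=\mathbb P[V(0)\ne X(0)]$ is zero.

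Comparing the energy of the minimizer with that of $X$, and using (b), we find that all patches of half-size $R$ of $V$ occur in $X$, and that

$$\mathbb E\varphi_0(V_0)=\mathbb E\varphi_0(X_0),\qquad\mathbb P[V(0)=U(0)]\ge\mathbb P[X(0)=U(0)].\tag{5.2}$$

Connect two pixels of $\{V\ne X\}$ when their sup distance is at most $2r$. Almost surely, all components are infinite. Otherwise, components of diameter at most some $L$ would have positive density. Each window of $\varphi_0$ meets at most one component, so resetting these components to the values of $X$ would strictly lower $\mathbb E\varphi_0(V_0)$. This contradicts (b) and (5.2).

*Step 2: counting.* The *cells* are the squares $Ri+[0,R+2r)^2$, for $i\in\mathbb Z^2$. Their frames lie in the grid

$$\mathbb G=\{x:\ x_1\bmod R<2r\ \text{ or }\ x_2\bmod R<2r\},$$

which has density at most $4r/R$. Let $\Lambda$ be a square made of $n^2$ cells. Given $X$ and a pattern $v$ on $\Lambda$, call a cell *active* if $v$ differs from $X$ in it. Call $v$ *admissible* if its restriction to each cell occurs in $X$, and if each cluster of active cells, with diagonal adjacency allowed, reaches the border of $\Lambda$. By Step 1, the restriction of $V$ to $\Lambda$ is admissible.

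Let $j(v)$ be the number of pixels of $\mathbb G\cap\Lambda$ where $v\ne X$. By (a), these differences determine an admissible $v$, and each active cell contains one of them. There are thus at most $4j$ active cells. Together with the border cells, they form a connected set of at most $4j+4n$ cells containing a given corner, for which there are at most $C^{n+j}$ choices. The differences can then be chosen in at most $\binom{16jR^2}{j}M^j$ ways. After enlarging $C=C(M)$, there are at most $C^n(CR^2)^j$ admissible patterns with $j(v)=j$.

By (2.2), with all counts taken in $\Lambda$,

$$\mathbb E\sum_{v\text{ admissible}}\xi^{-d(v,X)}(2CR^2)^{-j(v)}\exp\Big(\frac{\beta(q)}2\big[s(v,U)-s(X,U)\big]\Big)\le2C^n.$$

Keep only the term $v=V$, apply Jensen's inequality, and use (5.2). Dividing by $|\Lambda|$ and letting $n\to\infty$, we get

$$\varepsilon\Big(\log\frac1\xi-\frac{4r}R\log(2CR^2)\Big)\le0.$$

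For $R$ large enough, this forces $\varepsilon=0$. ∎

## 6. Examples and discussion.

### 6.1. Comparison of the classes.

Filters with a bounded window restore only constant textures, since the whole window is pure noise with positive probability. Table 6.1 adds this observation to the previous results.

| Approach | Textures restored with vanishing error | Noise ratio |
|---|---|---|
| Local filters, bounded window | constant textures | any given $p$ |
| Convex energies, bounded range | superpositions of stripes | any given $p$ |
| Discrete methods | strict ground states | any given $p$ |
| Patch-based scheme of Section 2.2 | zero-entropy textures | all $p$ |
| Arbitrary estimators | zero-entropy textures | all $p$ |

*Table 6.1. The class of textures restored by each approach.*

The first four classes are increasing. If a nonzero kernel $A$ annihilates $X$, then $X$ is a strict ground state of $\varphi(w)=\mathbf 1_{Aw(0)\ne0}$, because $A$ annihilates no nonzero finitely supported image. A strict ground state has at most $B^{8rn}$ patterns of side $n$, by property (a), and so it has zero entropy.

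These inclusions are strict. Vertical stripes separate the first two classes. For the next two, consider Ledrappier's texture [14], which is the Haar measure on the binary images satisfying

$$X(x)+X(x+e_1)+X(x+e_2)=0\pmod2.$$

It is ergodic, and it is a strict ground state for the number of violated relations. Its pixels are pairwise independent, so no nonzero real kernel annihilates it. The last inclusion is the object of the next section.

### 6.2. Oblique stripes.

Let $1,a_1,a_2$ be rationally independent, and let $\Theta$ be uniform on $[0,1)$. Set $X(x)=1$ if $\Theta+a_1x_1+a_2x_2 \bmod 1$ lies in $[0,1/2)$, and $X(x)=0$ otherwise. This texture models a striped fabric that is not aligned with the pixel grid.

**Proposition 6.1.** *The scheme of Section 2.2 restores this texture at every ratio. For each $p\in(0,1)$ and each $r$, the error of all convex energies of range $r$ is bounded below by a positive constant. The same holds for all energies (2.4) of range $r$ over $\mathcal A$-valued images, whatever their dependence on the data.*

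*Proof.* At most $2m$ patches occur, so $h(X)=0$ and Corollary 4.2 applies.

Values of $\Theta$ close to $0$ and close to $1$ give two occurring patterns on $\Omega_{2r}$ that differ only at the center. For the all-zero data on $\Omega_{2r}$, one of these patterns, say $w$, has an energy at least as large as the other. Tile the image with translates of $\Omega_{2r}$, and consider the tiles where $X=w$ and $U=0$. On each of them, a discrete minimizer either differs from $X$, or can be changed at the center while remaining a minimizer. This gives a lower bound independent of the energy.

Since such pairs of patterns exist for every $r$, property (a) shows that $X$ is not a strict ground state. It is therefore not a superposition of stripes, and Theorem 5.1 covers convex energies. ∎

### 6.3. Discussion.

The results are asymptotic, and they do not predict PSNR values for $7\times7$ patches. The constant in Theorem 4.1 has not been optimized, and the case $p_0=p^*$ is left open. The proportion $\nu$ used in the proof is exponentially small in $m$, so the search window must be very large. On zero-entropy textures, however, $I=0$, and its exponent can be made arbitrarily small by taking $p_0$ close to one.

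The comparison lets the patch size grow, while the range of an energy stays bounded. In exchange, an energy may be tailored to the texture, whereas the patch-based scheme adapts only through $f$ and $\nu$. Energies of growing range, energies with auxiliary variables and minimizers followed by a rounding step are not covered by Section 5.

## 7. Conclusion.

For pure impulse noise on stationary ergodic textures, the large-patch version of PARIGI is within a constant factor of the Bayes error after an explicit increase of the noise ratio. This increase cannot be reduced. It comes from the tendency of neighbors to copy the reference noise, and correcting one bin makes it arbitrarily small. The variational methods studied here reach a vanishing error on two smaller classes, superpositions of stripes and strict ground states, neither of which depends on the noise ratio.

Several questions remain. One is to find the analogue of (4.1) for a mixture of Gaussian and impulse noise. Another is to decide whether iterating the scheme, as is done in practice, lowers the threshold. It would also be useful to know which textures become accessible to convex methods when auxiliary variables are allowed.
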